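# Approximate Reachability for Recursive Timed Automata over Unbounded Time Is Undecidable at Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability is undecidable for recursive timed automata, and Krishna, Manasa and Trivedi showed that a time bound does not help. Their proofs compute with exact clock values. One may therefore hope that, as for hybrid automata without recursion, verification becomes possible once a tolerance is allowed. We show that over unbounded time it does not, however large the tolerance. For every $K>1$, no algorithm distinguishes the recursive timed automata with 193 clocks that reach their target from those that cannot reach it even when each constraint $x\le k$ is weakened to $x+1\le K(k+1)$ and each constraint $x\ge k$ to $k+1\le K(x+1)$. For suitable $K$, this weakening covers any fixed guard enlargement combined with any fixed clock drift. The reduction uses recursion to let coarse guards enforce inequalities between arbitrarily short delays. We also identify a feature that any such reduction needs. If the set of variables passed by value changes only a bounded number of times along the call stack, then the problem is solvable in exponential time for every rational $K>1$, even for recursive hybrid automata with non-negative integer rates. This includes the hierarchical and the glitch-free hybrid automata, whose exact reachability problems are undecidable.

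## 1 Introduction

Recursive state machines [1] model sequential programs with procedure calls, and timed automata [2] model real-time behaviour with clocks. Reachability is decidable for both. *Recursive timed automata* (RTAs) combine the two. They were introduced by Trivedi and Wojtczak [21], and in a related form by Benerecetti, Minopoli and Peron [4]. At each call, some clocks are passed *by value* and regain their old values on return, while the others are passed *by reference*. Reachability is undecidable with three clocks. It is decidable for *glitch-free* RTAs, in which each call passes all clocks in the same way [21].

Krishna, Manasa and Trivedi [14] looked for a setting in which general RTAs, and their extension to *recursive hybrid automata* (RHAs), could be verified. Following Ouaknine and Worrell [17], they bounded the elapsed time. They found that time-bounded reachability is still undecidable for RTAs with five clocks and for glitch-free RHAs with fourteen stopwatches. This holds even for *hierarchical* automata, whose call graphs are acyclic.

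These reductions store counters in values such as $1-2^{-n}$ and test them with equalities, which no physical clock can do. For hybrid systems without recursion, there is an established response to such proofs: give the verifier a tolerance. It must report every real error, but it may also report an error that occurs only under a perturbation. On bounded state spaces, this makes verification possible over unbounded time [3, 8, 19].

We show that a tolerance on clock readings does not make RTAs verifiable. The following example contains the mechanism responsible.

*Example 1.* A procedure has two stopwatches $x,y$, initially zero. It may return at once if $x\ge100$ and $y\le1$. Otherwise it executes a body that advances $x$ and $y$ by small amounts and, at several checkpoints, calls the procedure again with both variables passed by value. Call a checkpoint *bad* if the body has so far added no more to $x$ than to $y$.

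Suppose that every execution of the body in some run contains a bad checkpoint. Following these checkpoints gives a chain of nested calls, each of which starts with $x\le y$. None of them can return at once, even if the stopwatches are read with an error of 10, so the chain never ends. Hence every terminating run contains an execution of the body with no bad checkpoint. One coarse guard has enforced any number of inequalities between quantities far below the reading error.

**Contributions.** We study the *$K$-gap problem*, in which there is no time bound. An algorithm must answer yes if the target is reachable. It must answer no if the target is unreachable even when $x+1$ may be misread by a factor of $K$, for every variable $x$ at every test.

Our main result is that the $K$-gap problem is undecidable for RTAs, for every $K>1$ (Theorem 1). The number of clocks is 193, independently of $K$. In the positive instances the clocks stay bounded and every guard holds with a margin of $K$. It follows that no sound and effective proof method can establish the safety of all RTAs that are safe with tolerance $K$.

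On the positive side, the gap problem is solvable in exponential time for RHAs of bounded *alternation depth* (Theorem 2). This parameter counts how often the by-value set changes along the call stack. Hierarchical automata have bounded alternation depth, so the undecidability of reachability proved in [14] disappears under any positive tolerance. Theorem 1 exhibits a second source of undecidability, which survives every tolerance. Table 1 summarizes the results.

| Class | Exact reachability | $K$-gap problem, $K>1$ |
|---|---|---|
| Glitch-free RTA | D [21] | D [21] |
| Glitch-free RHA | U [14] | **D** |
| Hierarchical RTA or RHA | U [14] | **D** |
| RHA of bounded alternation depth | U [14] | **D** |
| Unrestricted RTA | U, 3 clocks [21] | **U, 193 clocks** |

*Table 1. Reachability over unbounded time. D means decidable and U undecidable. Bold entries are proved here.*

**Related work.** Fränzle [8], Asarin and Bouajjani [3], Ratschan [19], and Blanc and Bournez [5] establish forms of the principle that robust systems can be verified. These works concern systems without a stack, and their perturbations may accumulate from step to step. In our model a reading always stays within a fixed tolerance of the true value, and delays may be arbitrarily short. Theorem 1 makes no claim about a fresh absolute error at every step, or about a fixed sampling grid.

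Henzinger and Raskin [11] proved that undecidability for rectangular automata persists when an open neighbourhood of trajectories must be accepted. The size of that neighbourhood is not fixed in advance, whereas our tolerance is fixed and may be arbitrarily large. Safety of timed automata under guard enlargement and drift was studied by Puri [18] and by De Wulf et al. [7].

From [14, 21] we take the device of advancing selected clocks inside a call that restores the others, and from [14] the use of an extra clock to detect unwanted delays. Magnifying a tiny difference by repetition is reminiscent of constructions for probabilistic automata by Freivalds [9] and by Condon and Lipton [6]. Our lexicographic resets follow the pattern of progress measures [12]. Hoffman's tree example in discrepancy theory (see [15]) suggested that the delays of a recursive run cannot always be rounded with bounded error. The positive result is a digitization argument in the sense of [10], based on the kind of rounding studied by Knuth [13].

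**Organization.** Section 2 recalls the results that we use. Section 3 defines RHAs and the gap problem and states the main theorems. Section 4 proves undecidability and Section 5 proves decidability.

## 2 Preliminaries

### 2.1 Recursive state machines

A *recursive state machine* (RSM) is a finite collection of components. Each component has finitely many *nodes*, including disjoint sets of entry and exit nodes, and finitely many *boxes*. Each box $b$ is mapped to a component. It has a *call port* $(b,en)$ for each entry of that component and a *return port* $(b,ex)$ for each exit. Nodes and ports are called *locations*. Transitions join locations of the same component, and none leaves a call port or an exit.

At a call port $(b,en)$ the machine pushes $b$ and moves to $en$. At an exit $ex$ it pops a box $b$ and moves to $(b,ex)$. Reachability of a set of locations is decidable in polynomial time [1].

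### 2.2 Two-counter machines

A *two-counter machine* $M$ has finitely many labels, including $\ell_0$ and $\ell_{\rm halt}$, and finitely many transitions $(\ell,op,\ell')$. An operation $op$ increments, decrements or zero-checks one of the two counters. Both counters start at zero. A walk from $\ell_0$ along transitions is a *computation* if no counter becomes negative and every zero check is applied to a counter of value zero. The machine *halts* if some computation ends in $\ell_{\rm halt}$. Halting is recursively enumerable and undecidable [16].

### 2.3 Rounding on laminar families

A family of sets is *laminar* if any two members are disjoint or nested. The incidence matrix of a union of two laminar families is totally unimodular, by a theorem of Edmonds (see [20, Chapter 41]). This has the following standard consequence.

**Fact 1.** Let $(y_t)_{t\in T}$ be finitely many non-negative reals, and let $\mathcal F_1,\mathcal F_2$ be laminar families on $T$. There are non-negative integers $(y'_t)_{t\in T}$ such that $\bigl|\sum_{t\in A}(y'_t-y_t)\bigr|<1$ for every $A\in\mathcal F_1\cup\mathcal F_2$.

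## 3 Recursive Hybrid Automata

We use the model of [14].

### 3.1 Syntax

**Definition 1.** A *recursive hybrid automaton* consists of an RSM with locations $Q$ and boxes $B$, a finite set $\mathcal X$ of variables, and the following data:

- for each box $b$, a set $P(b)\subseteq\mathcal X$ of variables passed by value;
- for each location $q$, an invariant and a rate vector $F(q)\in\mathbb N^{\mathcal X}$;
- for each transition, a guard and a set of variables to reset.

Guards and invariants are conjunctions of constraints $x\bowtie k$, where $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. An initial node and a set of *target* locations are also given.

An RTA is an RHA in which all rates are 1. An RHA is *glitch-free* if each $P(b)$ is $\emptyset$ or $\mathcal X$. It is *hierarchical* if its call graph is acyclic.

### 3.2 Semantics

A configuration $(\kappa,q,\nu)$ consists of a *context* $\kappa$, a location $q$ and a valuation $\nu\in\mathbb R_{\ge0}^{\mathcal X}$. The context is a stack of pairs, each consisting of a box and a valuation. Initially the context is empty, the location is the initial node, and all variables are zero. There are three kinds of steps.

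1. At a call port $(b,en)$, push $(b,\nu)$ and move to $en$.
2. At an exit $ex$, pop a pair $(b,\nu')$, move to $(b,ex)$, and give the variables of $P(b)$ their values in $\nu'$.
3. At any other location $q$, choose a delay $t\ge0$, add $tF(q)$ to $\nu$, and then take a transition and perform its resets.

A *path* is a finite sequence of steps from the initial configuration, with guards and invariants ignored. The *obligations* of a path are that the current invariant holds in each configuration and at the end of each delay, and that each guard holds at the end of the corresponding delay. A *run* is a path that meets its obligations. Since invariants are convex, they then hold throughout each delay.

### 3.3 The gap problem

Let $K>1$. A constraint $x\le k$ or $x<k$ holds *up to $K$* in $\nu$ if
$$\nu(x)+1\le K(k+1).$$
A constraint $x\ge k$ or $x>k$ holds up to $K$ if
$$k+1\le K(\nu(x)+1).$$
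An equality is read as two inequalities. A constraint holds *with margin $K$* if the same condition is true with $1/K$ in place of $K$. In that case it also holds in the ordinary sense.

A *$K$-run* is a path that meets its obligations up to $K$. This covers the usual models of imprecise clocks. Suppose that variables drift by a factor between $1/D$ and $D$ and that constraints are enlarged by $\Delta$. Every value is a sum of non-negative contributions, so a drifted value is within a factor $D$ of the true one. Every behaviour of the imprecise system therefore gives a $D(1+\Delta)$-run.

**Definition 2.** An algorithm solves the *$K$-gap problem* if it answers yes whenever a run reaches the target, and no whenever no $K$-run reaches the target. Nothing is required in the remaining case.

**Theorem 1.** *From a two-counter machine $M$ and an integer $K\ge2$, one can compute an RTA with 193 clocks such that the following hold.*

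1. *If $M$ halts, then a run reaches the target and meets all its obligations with margin $K$. Its clock values are bounded by a number depending only on $K$.*
2. *If $M$ does not halt, then no $K$-run reaches the target.*

*Hence, for every $K>1$, the $K$-gap problem is undecidable for RTAs with 193 clocks.*

For the positive result, consider a context with boxes $b_1,\dots,b_n$. Its *pattern* is obtained from the sequence $P(b_1),\dots,P(b_n)$ by deleting the empty sets and then merging equal neighbours. The *alternation depth* of a path is the greatest length of the pattern of any of its contexts.

**Theorem 2.** *There is an exponential-time algorithm that takes an RHA, a rational $K>1$ and a number $h$ in unary, and behaves as follows. It answers yes if a run of alternation depth at most $h$ reaches the target, and no if no $K$-run reaches the target. In particular, the $K$-gap problem is solvable in exponential time for hierarchical RHAs and for glitch-free RHAs.*

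In a hierarchical automaton, the alternation depth is less than the number of components. In a glitch-free automaton it is at most 1, however deep the recursion. It is also at most 1 if the variables are divided into local ones, always passed by value, and global ones, always passed by reference.

## 4 Undecidability: Unrestricted RTA

We introduce programs that can compare arbitrarily small quantities, but only up to a large constant factor. We first translate these programs into RTAs, using the idea of Example 1. We then show that they can simulate two-counter machines.

### 4.1 Test programs

A *test program* has finitely many *registers*, partitioned into *blocks* $R_1,\dots,R_m$. Registers hold non-negative reals, and each register is labelled *positive* or *negative*. We write $\mathrm{pos}_j$ and $\mathrm{neg}_j$ for the total contents of the positive and of the negative registers in $R_j$.

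The program consists of a start name and finitely many rules $A\to\alpha$. Here $A$ is a name and $\alpha$ is a term of the grammar
$$\alpha::=\mathrm{dep}(S)\ \mid\ \mathrm{test}(j)\ \mid\ \alpha;\alpha\ \mid\ \langle\alpha\rangle_S\ \mid\ A,$$
where $S$ is a set of registers. Terms are executed as follows.

- A *deposit* $\mathrm{dep}(S)$ chooses an amount $t\ge0$ and adds it to every register in $S$.
- A *test* $\mathrm{test}(j)$ has no effect and never blocks.
- The term $\alpha;\alpha'$ executes $\alpha$ and then $\alpha'$.
- A *scope* $\langle\alpha\rangle_S$ executes $\alpha$ and then restores the registers in $S$ to their contents before $\alpha$.
- A name executes the right-hand side of one of its rules.

An *execution* of the program is a finite, completed execution of the start name, beginning with all registers zero.

An occurrence of $\mathrm{test}(j)$ is *$\Lambda$-valid* if at that point
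$$\mathrm{neg}_j<\Lambda\cdot\mathrm{pos}_j.$$
An execution is $\Lambda$-valid if all its tests are. Validity is preserved when $\Lambda$ is increased, and when all amounts are multiplied by the same positive number.

A program is *ordered* if, in every execution, the blocks $R_1,\dots,R_{j-1}$ are zero at every occurrence of $\mathrm{test}(j)$.

### 4.2 From test programs to RTA

**Lemma 1.** *From integers $K\ge2$ and $s\ge1$ one can compute a number $\Lambda$ with the following property. Let $\Pi$ be an ordered test program with at most $s$ registers of each sign in each block. One can construct an RTA, with one clock per register and one additional clock, such that:*

1. *if $\Pi$ has a $2$-valid execution, then a run reaches the target with margin $K$, and its clocks are bounded in terms of $K$ and $s$;*
2. *if a $K$-run reaches the target, then $\Pi$ has a $\Lambda$-valid execution.*

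*Proof.* Put
$$\gamma=4K^3,\qquad \theta=K(\gamma+1),\qquad \eta=K\bigl(2s(\theta+1)+1\bigr),\qquad \Lambda=sK(\eta+1).$$

**Components.** The clocks are the registers and a new clock $z$. All invariants are true. There are no guards, resets or by-value clocks other than those mentioned below.

- $\mathit{Wait}$ has a single transition from its entry to its exit.
- $\mathit{Test}_j$ resets the clocks in $R_{j+1},\dots,R_m$, calls $\mathit{Round}$, and exits.
- $\mathit{Round}$ either calls the component of the start name and then exits, or *exits early*. For each block $R_j$ and each positive $x\in R_j$, there is an early-exit transition from the entry to the exit, with guard
$$x\ge\gamma\ \wedge\bigwedge_{y\in R_j\text{ negative}}y\le\eta.\tag{1}$$
- $\mathit{Main}$ calls $\mathit{Round}$ and then moves to its exit under the guard $z\le K$. Its entry is the initial node and its exit is the target.

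Each name and each subterm of $\Pi$ also has a component, with one entry and one exit.

- A name chooses one of its rules and calls the component of the right-hand side.
- A sequence calls the components of its two parts in order.
- A scope $\langle\alpha\rangle_S$ calls the component of $\alpha$, passing $S$ by value.
- A deposit $\mathrm{dep}(S)$ calls $\mathit{Wait}$, passing by value all clocks outside $S$, including $z$.
- A test $\mathrm{test}(j)$ calls $\mathit{Test}_j$, passing by value all clocks except $z$.

**Invocations of Round.** Consider a path to the target. Call a delay *stray* if it takes place outside $\mathit{Wait}$. The final value of $z$ is the total stray time, which we denote by $\zeta$. The *ideal* clock values are those obtained by replacing every stray delay by zero. At every point of the path,
$$\text{ideal value}\ \le\ \text{actual value}\ \le\ \text{ideal value}+\zeta.\tag{2}$$

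Suppose that an invocation of $\mathit{Round}$ starts with ideal values $\nu$ on the register clocks and does not exit early. The rules and the delays in $\mathit{Wait}$ that it chooses, outside its calls to the components $\mathit{Test}_j$, form an execution of $\Pi$. Those calls restore all register clocks. So whenever this execution has register contents $r$, the ideal values are $\nu+r$.

An occurrence of $\mathrm{test}(j)$ with contents $r$ starts a *child* invocation of $\mathit{Round}$. Since $\Pi$ is ordered, the child starts with the ideal values
$$\nu'=\begin{cases}\nu&\text{on }R_1,\dots,R_{j-1},\\ \nu+r&\text{on }R_j,\\ 0&\text{on }R_{j+1},\dots,R_m.\end{cases}\tag{3}$$

**Proof of 1.** Scale a $2$-valid execution so that all its amounts and register contents are at most 1. It has finitely many tests, so there is a $\mu>0$ such that $\mathrm{pos}_j\ge\mu$ at every occurrence of $\mathrm{test}(j)$, for every $j$.

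We build a path with no stray time. An invocation of $\mathit{Round}$ exits early if some positive register clock $x$ has value at least $\theta$, using the transition for $x$. Otherwise it performs the scaled execution. By (3) and induction, every invocation starts with values $\nu$ such that

- every positive register clock is at most $\theta+1$, and
- $\mathrm{neg}_j(\nu)\le2\,\mathrm{pos}_j(\nu)$ for every $j$.

Again by (3), the vector
$$\bigl(\lfloor\mathrm{pos}_1(\nu)/\mu\rfloor,\dots,\lfloor\mathrm{pos}_m(\nu)/\mu\rfloor\bigr)$$
increases strictly in lexicographic order from an invocation to each of its children. This vector ranges over a finite set, and each invocation has finitely many children. The tree of invocations is therefore finite, and the path reaches the target.

At an early exit we have $x+1\ge K(\gamma+1)$. Each negative $y$ in the same block satisfies $y+1\le2s(\theta+1)+1=\eta/K$. So (1) holds with margin $K$. The final guard also holds with margin $K$, since $z=0$. No clock ever exceeds $2s(\theta+1)+2$.

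**Proof of 2.** Consider a $K$-run to the target. The final guard gives $\zeta+1\le K(K+1)\le2K^2$. Call an invocation of $\mathit{Round}$ *poor* if its initial ideal values satisfy
$$\Lambda\cdot\mathrm{pos}_j(\nu)\le\mathrm{neg}_j(\nu)\qquad\text{for every }j.$$
The first invocation is poor, since there $\nu=0$.

A poor invocation cannot exit early. Suppose that (1) holds up to $K$. Then the actual value of $x$ exceeds $4K^2-1$, so $\nu(x)\ge1$ by (2). Each negative $y\in R_j$ has $\nu(y)<K(\eta+1)$. Hence $\mathrm{neg}_j(\nu)<\Lambda\le\Lambda\cdot\mathrm{pos}_j(\nu)$, and the invocation is not poor.

Now suppose that $\Pi$ has no $\Lambda$-valid execution. Every poor invocation performs an execution of $\Pi$, which must contain some $\mathrm{test}(j)$ with $\Lambda\cdot\mathrm{pos}_j(r)\le\mathrm{neg}_j(r)$. By (3), the child started by this test is poor. We obtain an infinite chain of nested invocations in a finite path, a contradiction. ∎

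The number $\Lambda$ does not depend on the rules of $\Pi$. We may therefore choose the rules after $\Lambda$ is known, provided that $s$ stays fixed.

### 4.3 Comparing ratios

Fix $\Lambda=2^\lambda$, where $\lambda\ge1$ is an integer, and put
$$E=6\lambda,\qquad N=100E.$$
We use 83 blocks. For $j\le82$, the block $R_j$ has one positive register $j^+$ and one negative register $j^-$. The block $R_{83}$ is described in Section 4.4.

Numbers are represented by logarithms of ratios of amounts, so that a bounded multiplicative error becomes a bounded additive one. For a tuple $t=(t_1,\dots,t_{14})$ of positive reals, write
$$[a,b]=\log_2(t_a/t_b).$$
The numbers $[k,k+1]$ are the *gaps* of $t$.

An *atom* is an expression $[a,b]\succeq[c,d]$. The tuple *satisfies* it if
$$[a,b]\ge\max(N,[c,d]),$$
and *nearly satisfies* it if
$$[a,b]\ge\max(N,[c,d])-E.$$
We write $[a,b]\approx[c,d]$ for the two atoms $[a,b]\succeq[c,d]$ and $[c,d]\succeq[a,b]$. A *system* is a list of at most 20 atoms in which each index $1,\dots,14$ occurs at least once in position $a$ or $d$.

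**Lemma 2.** *Given a system $\Sigma$ and sets $S_1,\dots,S_{14}\subseteq R_{83}$, one can construct a term $\mathit{Gen}$, with auxiliary rules, that behaves as follows. Start it with $R_1,\dots,R_{82}$ zero, and let $t_1,\dots,t_{14}$ be the amounts of its first fourteen deposits.*

1. *At each $\mathrm{test}(j)$, the blocks before $R_j$ are zero. The only net effect of $\mathit{Gen}$ is to add each $t_k$ to the registers in $S_k$.*
2. *If all its tests are $\Lambda$-valid, then $t$ is positive and nearly satisfies $\Sigma$.*
3. *If $t$ consists of integer powers of 2 and satisfies $\Sigma$, then the remaining choices can be made so that all its tests are $2$-valid.*

*Proof.* For each atom, the program chooses an integer $n\ge2^N$. It checks that $t_a$ is roughly at least $nt_b$, and that $t_c$ is roughly at most $nt_d$. The stack ensures that both checks use the same $n$.

**Construction.** Let the $i$-th atom be $[a,b]\succeq[c,d]$, and put $j=4i-1$. This atom has the four blocks $R_j,\dots,R_{j+3}$ to itself. All atoms share $R_1$ and $R_2$. We introduce a name $\mathit{Loop}_i$ and the following terms, where powers denote repeated sequential composition:
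$$\begin{aligned}
\mathit{Down}_i&=\bigl\langle\mathrm{dep}(\{2^+,j^-\});\mathrm{test}(2)\bigr\rangle_{\{2^+\}},\\
\mathit{Up}_i&=\bigl\langle\mathrm{dep}(\{1^-,(j+2)^+\});\mathrm{test}(1)\bigr\rangle_{\{1^-\}},\\
\mathit{Loop}_i&\to\mathit{Down}_i;\ \mathit{Loop}_i;\ \mathit{Up}_i,\\
\mathit{Loop}_i&\to\mathit{Down}_i^{\,2^N};\ \mathrm{dep}(\{1^+,(j+3)^-\});\ \mathit{Up}_i^{\,2^N},\\
\mathit{Atom}_i&=\bigl\langle\mathrm{dep}(\{2^-,(j+1)^+\});\ \mathit{Loop}_i\bigr\rangle_{R_1\cup R_2}.
\end{aligned}$$

Start with $T_k=S_k$ for every $k$. For each atom, add $j^+$ to $T_a$, add $(j+1)^-$ to $T_b$, add $(j+2)^-$ to $T_c$, and add $(j+3)^+$ to $T_d$. Now put
$$\begin{aligned}
G_2&=\mathrm{dep}(T_1);\dots;\mathrm{dep}(T_{14});\ \mathit{Atom}_1;\dots;\mathit{Atom}_{|\Sigma|},\\
G_l&=\langle G_{l-1};\mathrm{test}(l)\rangle_{R_l}\qquad(3\le l\le4|\Sigma|+2).
\end{aligned}$$
Let $\mathit{Gen}=G_{4|\Sigma|+2}$. There are enough blocks, because $4|\Sigma|+2\le82$.

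**Proof of 1.** Each $\mathit{Atom}_i$ starts and ends with $R_1$ and $R_2$ zero. Inside it, every $\mathrm{test}(2)$ precedes the first deposit into $R_1$. For $l\ge3$, the test of $R_l$ follows $G_{l-1}$, whose scopes have restored $R_3,\dots,R_{l-1}$ to zero. At the end, all blocks other than $R_{83}$ are zero again. Only the first fourteen deposits affect $R_{83}$.

**Proof of 2.** An execution of $\mathit{Atom}_i$ deposits, in order, amounts
$$\beta,\quad\sigma_1,\dots,\sigma_n,\quad\beta',\quad\tau_1,\dots,\tau_n,$$
where $n\ge2^N$. Any such $n$ is possible. Validity of its tests means that, for every $k$,
$$\beta<\Lambda\sigma_k,\qquad\tau_k<\Lambda\beta'.\tag{4}$$
Validity of the later tests of $R_j,\dots,R_{j+3}$ means that
$$\sum_k\sigma_k<\Lambda t_a,\qquad t_b<\Lambda\beta,\qquad t_c<\Lambda\sum_k\tau_k,\qquad\beta'<\Lambda t_d.\tag{5}$$
Together these give
$$nt_b<\Lambda^3t_a,\qquad t_c<\Lambda^3nt_d.$$
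In particular $t_a,t_d>0$. By the definition of a system, all fourteen amounts are positive. Taking logarithms gives $[a,b]>\log_2n-3\lambda$ and $[c,d]<\log_2n+3\lambda$. Since $\log_2n\ge N$ and $E=6\lambda$, the atom is nearly satisfied.

**Proof of 3.** Choose $n=t_a/t_b$, which is an integer at least $2^N$. Choose $\beta=\sigma_k=t_b$ and $\beta'=\tau_k=t_d$ for all $k$. Since $t_c\le nt_d$, all inequalities in (4) and (5) hold with 2 in place of $\Lambda$. ∎

### 4.4 Simulating a two-counter machine

**Lemma 3.** *From a two-counter machine $M$ and $\Lambda=2^\lambda\ge2$, one can compute an ordered test program with 192 registers and at most 14 registers of each sign in each block. It has a $2$-valid execution if $M$ halts, and no $\Lambda$-valid execution otherwise.*

*Proof.* Counter values $c_1,c_2$ are encoded, with a *unit* $U$, by seven decreasing amounts whose six gaps are
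$$(c_1+1)U,\quad(c_1+1)U,\quad U,\quad U,\quad(c_2+1)U,\quad(c_2+1)U.\tag{6}$$
Each number occurs twice. When an encoding is copied, we check that one occurrence has not grown and that the other has not shrunk. The unit doubles at each transition, which keeps the accumulated error below one unit.

A tuple of fourteen amounts describes a transition. Its first half encodes the old counter values and its second half the new ones. Every system below contains the thirteen atoms
$$[k,k+1]\approx[k+1,k+2]\quad(k=1,3,5,8,10,12),\qquad[7,8]\succeq[7,8].\tag{7}$$
These put every index in position $a$ or $d$, and they make every gap the left side of some atom.

**Initialization.** The system $\Sigma_{\rm init}$ consists of (7) together with
$$[9,10]\approx[10,11],\qquad[12,13]\approx[10,11].$$

**Increment, decrement and zero check.** The system $\Sigma_{op}$ consists of (7), the doubling condition $[10,11]\approx[3,5]$, and one entry for each counter from the following table.

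| Effect of $op$ | Counter 1 | Counter 2 |
|---|---|---|
| none | $[9,10]\approx[1,3]$ | $[12,13]\approx[5,7]$ |
| increment | $[9,10]\approx[1,5]$ | $[12,13]\approx[3,7]$ |
| decrement | $[9,11]\approx[1,3]$ and $[9,10]\succeq[10,11]$ | $[11,13]\approx[5,7]$ and $[12,13]\succeq[10,11]$ |
| zero check | $[9,10]\approx[1,3]$ and $[3,4]\succeq[2,3]$ | $[12,13]\approx[5,7]$ and $[3,4]\succeq[5,6]$ |

An operation concerns only one counter, so there are at most $13+2+2+3=20$ atoms.

**Complete program.** The block $R_{83}$ has registers $\mathit{out}_{p,k}$ and $\mathit{in}_{p,k}$ for $p\in\{0,1\}$ and $1\le k\le7$. For odd $k$, the register $\mathit{out}_{p,k}$ is positive and $\mathit{in}_{p,k}$ is negative. For even $k$ the signs are reversed. This block has 14 registers of each sign, and the total number of registers is $164+28=192$.

We apply Lemma 2 as follows, with $k$ ranging over $1,\dots,7$.

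- $\mathit{Gen}_{\rm init}$ uses $\Sigma_{\rm init}$, with $S_k=\emptyset$ and $S_{7+k}=\{\mathit{out}_{0,k}\}$.
- $\mathit{Gen}_{op,p}$ uses $\Sigma_{op}$, with $S_k=\{\mathit{in}_{p,k}\}$ and $S_{7+k}=\{\mathit{out}_{1-p,k}\}$.

There is a name $\mathit{Sim}_{\ell,p}$ for each label $\ell$ and each $p$, and there is a rule $\mathit{Sim}_{\ell_0,0}\to\mathit{Gen}_{\rm init}$. For each transition $(\ell,op,\ell')$ and each $p$, there is a rule $\mathit{Sim}_{\ell',1-p}\to H_7$, where
$$\begin{aligned}
H_0&=\mathit{Sim}_{\ell,p};\ \mathit{Gen}_{op,p},\\
H_k&=\langle H_{k-1};\mathrm{test}(83)\rangle_{\{\mathit{out}_{p,k},\,\mathit{in}_{p,k}\}}\qquad(1\le k\le7).
\end{aligned}$$
The start name has two rules, with right-hand sides $\mathit{Sim}_{\ell_{\rm halt},0}$ and $\mathit{Sim}_{\ell_{\rm halt},1}$.

**Shape of an execution.** These rules are left-recursive, so every scope $H_k$ is opened before the first deposit of the execution. When it closes, it sets its two registers to zero.

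An execution thus selects a walk from $\ell_0$ to $\ell_{\rm halt}$. It first generates a tuple $t^0$ with $\mathit{Gen}_{\rm init}$. For the $i$-th transition of the walk, it generates a tuple $t^i$ and then performs seven tests of $R_{83}$, clearing one pair of registers after each. By induction and Lemma 2(1), stage $i$ ends with $t^i_{7+k}$ in $\mathit{out}_{i\bmod2,\,k}$ for each $k$, and with all other registers zero. Lemma 2(1) also shows that the program is ordered.

For a stage $i\ge1$, write $t=t^i$ and $u_k=t^{i-1}_{7+k}$. At the $k$-th of its seven tests, the block $R_{83}$ holds exactly the amounts
$$u_k,\dots,u_7\qquad\text{and}\qquad t_k,\dots,t_{14},\tag{8}$$
each in one register. For odd $k$, the amount $u_k$ is in a positive register and $t_k$ is in a negative one. For even $k$ the signs are reversed.

**If $M$ halts, there is a $2$-valid execution.** Follow a halting computation. Let $t^0_1=1$, and let all gaps of $t^0$ be $N$. For $i\ge1$, let the first half of $t^i$ equal the second half of $t^{i-1}$. Set $[7,8]=N$, and give the second half the gaps (6), with $U=2^iN$ and the counter values after $i$ transitions.

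All amounts are integer powers of 2. Substituting (6) into the table shows that each tuple satisfies its system. By Lemma 2(3), the tests inside the terms $\mathit{Gen}$ can be made $2$-valid.

In (8) we have $u_k=t_k$, and the other amounts add up to at most $4\cdot2^{-N}t_k<t_k$. So $\mathrm{pos}_{83}\ge t_k$ and $\mathrm{neg}_{83}<2t_k$. The tests of $R_{83}$ are therefore $2$-valid too.

**If there is a $\Lambda$-valid execution, $M$ halts.** By Lemma 2(2), every tuple is positive and nearly satisfies its system. We show in three steps that the selected walk is a computation.

*Step 1: encodings are copied with bounded error.* By (7), consecutive amounts in each tuple decrease by a factor of at least $2^{N-E}\ge4\Lambda$. For odd $k$, validity of the test at (8) gives
$$t_k<\Lambda\Bigl(\sum_{l\ge k}u_l+\sum_{l>k}t_l\Bigr)\le2\Lambda u_k+\frac{t_k}{2}.$$
Hence $t_k<4\Lambda u_k$. For even $k$, the same argument with $t$ and $u$ exchanged gives $u_k<4\Lambda t_k$.

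Fix $k\in\{1,3,5\}$. Let $g,g'$ be the gaps $[k,k+1]$ and $[k+1,k+2]$ of $t$, and let $f,f'$ be the corresponding gaps of $u$. Since $\log_2(4\Lambda)\le E/2$, the inequalities just proved give
$$g\le f+E,\qquad g'\ge f'-E.$$
By (7) we also have $|g-g'|\le E$ and $|f-f'|\le E$. It follows that each of $g,g'$ is within $3E$ of each of $f,f'$.

*Step 2: the accumulated error stays below one unit.* Fix one of the counters. Let $\varepsilon_i\in\{-1,0,1\}$ be its change at the $i$-th transition, and put $n_i=\varepsilon_1+\dots+\varepsilon_i$. Then $|n_i|\le i$. Let $U_i$ be the gap $[10,11]$ of $t^i$. Let $A_i$ be the gap $[9,10]$ of $t^i$ for counter 1, or its gap $[12,13]$ for counter 2.

By Step 1, the two unit gaps in the first half of $t^i$ are within $3E$ of $U_{i-1}$. The two gaps of our counter in that half are within $3E$ of $A_{i-1}$. The doubling condition and the table now give
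$$|U_i-2U_{i-1}|\le7E,\qquad|A_i-2A_{i-1}-2\varepsilon_iU_{i-1}|\le15E.\tag{9}$$
In the second inequality, the error is at most $7E$ when $\varepsilon_i=0$ and at most $13E$ when $\varepsilon_i=1$. When $\varepsilon_i=-1$, the sum of $A_i$ and the adjacent unit gap is within $7E$ of $2A_{i-1}$, and that unit gap is within $8E$ of $2U_{i-1}$.

Put $D_i=A_i-(n_i+1)U_i$. The initial system gives $|D_0|\le E$ and $U_0\ge N-E$. By (9),
$$|D_i-2D_{i-1}|\le15E+7E\,|n_i+1|\le(7i+22)E.$$
Dividing by $2^i$ and summing, and doing the same for the first inequality in (9), we obtain
$$\frac{|D_i|}{2^i}\le E+\sum_{l\ge1}\frac{(7l+22)E}{2^l}=37E,\qquad\frac{U_i}{2^i}\ge U_0-7E\ge92E.\tag{10}$$

*Step 3: every transition is legal.* Suppose that transition $i$ decrements our counter. Its extra atom gives $A_i\ge U_i-E$. By (10),
$$n_iU_i=A_i-U_i-D_i\ge-E-37E\cdot2^i>-U_i.$$
Since $n_i$ is an integer, $n_i\ge0$. So the counter never becomes negative.

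Suppose that transition $i$ zero-checks our counter. Its extra atom and Step 1 give $A_{i-1}\le U_{i-1}+7E$. By (10),
$$n_{i-1}U_{i-1}\le7E+37E\cdot2^{i-1}<U_{i-1}.$$
Hence $n_{i-1}=0$.

This argument applies to both counters. The walk is therefore a computation, and $M$ halts. ∎

### 4.5 Complete RTA and consequences

*Proof of Theorem 1.* Take the number $\Lambda$ of Lemma 1 for $K$ and $s=14$, and increase it to a power of 2. Construct the program of Lemma 3 and translate it by Lemma 1. The resulting RTA has 193 clocks. If $M$ halts, the program has a $2$-valid execution, and Lemma 1(1) gives the required run. If a $K$-run reaches the target, the program has a $\Lambda$-valid execution by Lemma 1(2), so $M$ halts.

For arbitrary $K>1$, use the automaton for $\lceil K\rceil$, since every $K$-run is a $\lceil K\rceil$-run. ∎

The target can only be reached with an empty context, so the theorem also applies to the termination problem of [14, 21].

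Call an automaton *safe* if no run reaches its target, and *$K$-safe* if no $K$-run does. Following [7, 18], call it *robustly safe* if it remains safe when its constraints are enlarged by some $\Delta>0$.

**Corollary 1.** *Let $K>1$. Every recursively enumerable set of safe RTAs omits some $K$-safe RTA with 193 clocks. In particular, the set of robustly safe RTAs is not recursively enumerable.*

*Proof.* Suppose that such a set contains all $K$-safe RTAs with 193 clocks. Then the automaton of Theorem 1 for $M$ and $\lceil K\rceil$ belongs to it exactly when $M$ does not halt. This would make non-halting recursively enumerable. For the second claim, every $2$-safe automaton remains safe under enlargement by 1. ∎

For example, safety proofs by semialgebraic invariants and procedure summaries with rational coefficients can be enumerated and checked. So for every $K>1$, some $K$-safe RTA has no such proof even of its ordinary safety.

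## 5 Decidability: RHA with Bounded Alternation Depth

We show that the delays of a path of bounded alternation depth can be rounded with an error that does not depend on the length of the path. Rounded paths can then be explored by a finite RSM.

Let $r_{\max}\ge1$ be a bound on the rates, and let $c_{\max}$ be a bound on the constants in guards and invariants.

### 5.1 Rounding the delays

Regard a delay and the transition following it as separate steps. A *moment* is a point between two steps, or an endpoint of the path. A *call* is an occurrence of a call step. It is *pending* until the matching return.

**Lemma 4.** *Let a path have alternation depth at most $h$, let $\delta>0$, and put $C=|Q|(|B|+1)^h$. The delays of the path can be replaced by non-negative multiples of $\delta$ so that the value of every variable at every moment changes by at most $6Cr_{\max}\delta$.*

*Proof.* Classify the delays by their location and by the pattern of their context. There are at most $C$ classes, and we round each class separately.

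**Two laminar families.** Fix a class $T$ with pattern $P_1,\dots,P_n$. For $t\in T$, consider the calls pending at $t$ whose by-value set is non-empty. They form $n$ consecutive groups, where group $i$ has by-value set $P_i$. Let $f_i(t)$ be the outermost call of group $i$, and let $l_i(t)$ be its innermost call. For a call $c$ and a moment $m$, put
$$D(i,c,m)=\{t\in T:\ f_i(t)=c\text{ and }l_i(t)\text{ has returned by }m\}.$$

These sets form a laminar family. To see this, suppose that $D(i,c,m)$ and $D(i',c',m')$ share an element $t$, with $i\le i'$.

- If $i=i'$, then $c=c'$. The sets are nested, because $D(i,c,m)$ grows with $m$.
- If $i<i'$, then every $t'\in D(i',c',m')$ has the same pending calls as $t$ up to and including $c'$. So $f_i(t')=f_i(t)$ and $l_i(t')=l_i(t)$. Hence $D(i',c',m')\subseteq D(i,c,m)$.

The initial segments of $T$, in the order of the path, form a second laminar family. Apply Fact 1 to the lengths of the delays divided by $\delta$. This rounds the delays to multiples of $\delta$, and changes the total length of each set in either family by less than $\delta$.

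**Values without resets.** Let $V_x(m)$ be the value that $x$ would have at moment $m$ if all resets were skipped. Say that a delay has been *undone* once some call that was pending during it, and that passes $x$ by value, has returned. Then $V_x(m)$ is the sum of the delays before $m$ that have not been undone, each multiplied by the rate of $x$ during it.

Consider the class $T$. If $x$ belongs to no $P_i$, no delay of $T$ is ever undone. Otherwise, let $i$ be the largest index with $x\in P_i$. A delay $t\in T$ is undone exactly when $l_i(t)$ returns.

Two distinct calls of the form $f_i(t)$, with $t\in T$, are never pending together. If they were, one would be nested in the other, and both would open the $i$-th group of the same stack. It follows that
$$I=\{t\in T:\ f_i(t)\text{ has returned by }m\}$$
is an initial segment of $T$. It also follows that at most one call $c$ of this form is pending at $m$. The delays of $T$ undone by $m$ form the disjoint union of $I$ and $D(i,c,m)$, where the second set is omitted if there is no such $c$.

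The delays of $T$ before $m$ also form an initial segment, and the rate of $x$ is the same throughout $T$. So the contribution of $T$ to $V_x(m)$ is that rate times a signed sum of the total lengths of at most three sets from our families. Summing over the classes, rounding changes $V_x(m)$ by at most $3Cr_{\max}\delta$.

**Resets.** The actual value of $x$ at $m$ equals $V_x(m)-V_x(m')$, for a moment $m'$ that depends only on the discrete steps. This follows by induction along the path. Initially $m'=m$. A reset of $x$ makes $m'$ the current moment. A return that restores $x$ also restores $V_x$, so we take the moment $m'$ that was in use at the matching call. Every other step leaves $m'$ unchanged.

Rounding therefore changes the actual value by at most $6Cr_{\max}\delta$. ∎

### 5.2 Reduction to a recursive state machine

**Lemma 5.** *Given an RHA, a rational $K>1$ and an integer $g\ge1$, one can decide whether some $K$-run with all delays in $\frac1g\mathbb N$ reaches the target. The time needed is polynomial in the input size and in $(gW+1)^{|\mathcal X|+1}$, where $W=\lceil K(c_{\max}+1)\rceil$.*

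*Proof.* On such a path, all values are multiples of $1/g$. All values at least $W$ satisfy the same constraints up to $K$. Since rates are non-negative, we may cap every value at $W$. Every non-zero rate is at least 1, so delays longer than $W$ may be replaced by $W$. Let $\mathcal V$ be the resulting set of $(gW+1)^{|\mathcal X|}$ valuations.

Construct an RSM with a node $(q,\nu)$ for each node $q$ and each $\nu\in\mathcal V$. It has a box $(b,\nu)$ for each box $b$ and each $\nu\in\mathcal V$. A call of $b$ with valuation $\nu$ enters the box $(b,\nu)$ at the entry $(en,\nu)$. The return port of this box for an exit $(ex,\nu')$ represents the location $(b,ex)$, with the values of $\nu$ on $P(b)$ and those of $\nu'$ elsewhere.

A transition of the RSM represents a delay in $\{0,1/g,\dots,W\}$ followed by a transition of the RHA. We keep it if the guard and the invariants at its source and destination hold up to $K$, at the points required in Section 3.2. A location of the RSM is a target if it represents a target location whose invariant holds up to $K$.

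This RSM reaches a target exactly when the required $K$-run exists. The bound follows from the polynomial-time algorithm for RSMs [1]. ∎

*Proof of Theorem 2.* Put $g=\lceil6Cr_{\max}/(K-1)\rceil$ and return the answer of Lemma 5. If no $K$-run reaches the target, the answer is no.

Suppose that a run of alternation depth at most $h$ reaches the target. Lemma 4, with $\delta=1/g$, gives a path with delays in $\frac1g\mathbb N$ whose values differ from those of the run by at most $K-1$. If a constraint holds for some value, then it holds up to $K$ for every non-negative value within $K-1$ of it. The rounded path is therefore a $K$-run, and the answer is yes.

The numbers $g$ and $W$ have polynomially many bits, so the running time is exponential. ∎

No such rounding is available without a bound on alternation depth.

**Corollary 2.** *Let $K>1$ be rational. There is no algorithm that, given an RTA with 193 clocks, computes an integer $g\ge1$ with the following property: if a run reaches the target, then so does a $K$-run with all delays in $\frac1g\mathbb N$.*

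*Proof.* Together with Lemma 5, such an algorithm would solve the $K$-gap problem, contrary to Theorem 1. ∎

## 6 Conclusion

Over unbounded time, reachability for recursive timed automata remains undecidable under every fixed tolerance on clock readings. For hierarchical and glitch-free recursive hybrid automata, any positive tolerance makes the problem solvable in exponential time. The same holds whenever the by-value set changes a bounded number of times along the call stack, and in particular for programs with a fixed division into local and global variables.

We have not tried to minimize the number of clocks, and we do not know the least number for which the gap problem is undecidable. Nor do we know how many different non-empty by-value sets are needed. Theorem 2 shows that one is not enough, while Theorem 1 uses a fixed finite number.
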